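# A sum-of-squares proof of the 0-1 SDP model for K-means-type clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Xia proved that partitioning $n$ points into $k$ nonempty clusters with minimal sum of squares (MSSC) is equivalent to a 0-1 semidefinite program (SDP). In this paper we give a shorter, self-contained proof of their theorem. A one-line identity shows that two rows of a feasible matrix are equal whenever the entry joining them is positive, and the clusters are then the groups of equal rows. No extremal choice, induction, connectivity argument or eigenvalue is needed. With weights inserted, the same identity proves the 0-1 SDP model of normalized k-cut when all degrees are positive.

## 1 Introduction

Clustering asks for a division of a data set into groups of similar entities. The criterion behind the K-means algorithm rates such a division by the squared distances from the points to the means of their groups. Minimizing the total is the MSSC problem.

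Let $\mathbf s_1,\dots,\mathbf s_n\in\mathbb R^d$ be the data points, not necessarily distinct, and let $1\le k\le n$. A partition of $\{1,\dots,n\}$ into nonempty clusters $C_1,\dots,C_k$ is recorded by its *assignment matrix* $X=[x_{ia}]\in\{0,1\}^{n\times k}$, where $x_{ia}=1$ exactly when $i\in C_a$. We write $e$ for an all-ones vector of the appropriate size and read inequalities entrywise. Then MSSC is the integer program

$$
\begin{aligned}
\min\quad & f(X)=\sum_{a=1}^k\sum_{i=1}^n x_{ia}\left\|\mathbf s_i-\frac{\sum_l x_{la}\mathbf s_l}{\sum_l x_{la}}\right\|^2\\
\text{s.t.}\quad & Xe=e,\quad X^Te\ge e,\quad X\in\{0,1\}^{n\times k}.
\end{aligned}\tag{1}
$$

Matrix forms of this objective go back to Gordon and Henderson [5] and Zha et al. [14]. Let $W\in\mathbb R^{n\times d}$ have the data points as its rows. Peng and Xia [7, Theorem 2.2] (see also Peng and Wei [6]) showed that (1) is equivalent to the following *0-1 SDP* in the variable $Z=[z_{ij}]\in\mathbb R^{n\times n}$:

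$$
\begin{aligned}
\min\quad & \operatorname{Tr}\left(WW^T(I-Z)\right)\\
\text{s.t.}\quad & Ze=e,\quad \operatorname{Tr}(Z)=k,\\
& Z\ge0,\quad Z=Z^T,\quad Z^2=Z.
\end{aligned}\tag{2}
$$

This equivalence is the starting point of their linear and semidefinite relaxations of MSSC.

The substance of the theorem is that every feasible matrix of (2) comes from a partition. As a fact about matrices, this is older than its use in clustering. Idempotent matrices were described by Doob [2] in the stochastic case, by Farahat [3] and Schwarz [9] in the doubly stochastic case, and by Flor [4] and DeMarr [1] in the nonnegative case. The proof in [7] locates a largest entry, splits off a block and repeats. A recent textbook proof, by Younes [13, Proposition 20.12], obtains the blocks from the pattern of positive entries.

In this paper we define the clusters by equality of rows. They then form a partition automatically, and each column is automatically constant on each cluster. What remains is to show that the entries between different clusters vanish, and this follows by expanding one sum of squares. The theorem is that of Peng and Xia, and the expansion is the familiar one for the quadratic form of a graph Laplacian [10]. Our contribution is the short proof obtained by applying that expansion to the rows of $Z$ itself.

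Section 2 contains the complete proof. Section 3 carries it over to normalized k-cut, Section 4 compares it with the earlier arguments, and Section 5 concludes.

## 2 Equivalence of MSSC to 0-1 SDP

We begin with the standard passage from (1) to (2). For an assignment matrix $X$ we have $X^TX=\operatorname{diag}(|C_1|,\dots,|C_k|)$, so we may define

$$Z(X)=X(X^TX)^{-1}X^T.$$

This matrix is symmetric and idempotent, and its entries are

$$
Z(X)_{ij}=\begin{cases}1/|C_a| & \text{if } i \text{ and } j \text{ lie in the same cluster } C_a,\\ 0&\text{otherwise.}\end{cases}\tag{3}
$$

By (3) it is nonnegative, its rows sum to 1, and each cluster contributes 1 to its trace. Thus $Z(X)$ is feasible for (2).

Again by (3), the $i$th row of $Z(X)W$ is the mean of the cluster containing $i$. Since $I-Z(X)$ is also symmetric and idempotent, we get

$$
f(X)=\|(I-Z(X))W\|_F^2=\operatorname{Tr}\left(WW^T(I-Z(X))\right),\tag{4}
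$$

where $\|\cdot\|_F$ is the Frobenius norm.

The converse rests on the following lemma.

**Lemma 2.1** *Let $Z\ge0$ satisfy $Z=Z^T=Z^2$ and $Ze=e$, and let $\mathbf r_1,\dots,\mathbf r_n$ be its rows. If $z_{ij}>0$, then $\mathbf r_i=\mathbf r_j$.*

**Proof:** Every row and every column of $Z$ sums to 1, and $ZZ^T=Z$ says that $\langle\mathbf r_i,\mathbf r_j\rangle=z_{ij}$. Hence

$$
\frac12\sum_{i,j}z_{ij}\|\mathbf r_i-\mathbf r_j\|^2
=\sum_i\|\mathbf r_i\|^2-\sum_{i,j}z_{ij}\langle\mathbf r_i,\mathbf r_j\rangle
=\sum_{i,j}z_{ij}^2-\sum_{i,j}z_{ij}^2=0.\tag{5}
$$

The terms on the left are nonnegative, so all of them vanish. ∎

**Theorem 2.2** (Peng and Xia) *The feasible solutions of (2) are exactly the matrices $Z(X)$ with $X$ feasible for (1). This correspondence preserves the objective value and is one-to-one up to the numbering of the clusters. In particular, the two problems have the same optimal value, and $X$ is a global solution of (1) if and only if $Z(X)$ is a global solution of (2).*

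**Proof:** Let $Z$ be feasible for (2). Put two indices in the same cluster when the corresponding rows of $Z$ are equal.

Take an index $j$ in a cluster $C$. The $j$th column of $Z$ vanishes outside $C$ by Lemma 2.1, and it is constant on $C$ because the rows indexed by $C$ are equal. It sums to 1, so the constant is $1/|C|$. Therefore $Z$ has the form (3), and the number of clusters is $\operatorname{Tr}(Z)=k$. That is, $Z=Z(X)$ for some $X$ feasible for (1).

We saw above that every $Z(X)$ is feasible for (2). It determines the partition by (3), and the objective values agree by (4). ∎

Identity (5) has a meaning in terms of clustering. Its second expression equals $\operatorname{Tr}(ZZ^T(I-Z))$, which is the objective of (2) when the data points are the rows of $Z$. So a feasible matrix clusters its own rows at zero cost, and it can do so only by joining identical rows.

## 3 Equivalence of Normalized k-cut to 0-1 SDP

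This section is not needed for Theorem 2.2. Peng and Xia [7, Section 4] also state a 0-1 SDP model for normalized k-cut, with the remark that their argument can be adapted to it. A weighted form of (5) gives a full proof.

Let $A$ be a symmetric $n\times n$ affinity matrix whose degrees $d_i=(Ae)_i$ are all positive. Put $D=\operatorname{diag}(d_1,\dots,d_n)$ and $u=D^{1/2}e$. Normalized k-cut, as formulated in [12, 7], maximizes $\operatorname{Tr}\left((X^TDX)^{-1}X^TAX\right)$ over the assignment matrices $X$ with $k$ nonempty clusters. The corresponding 0-1 SDP is

$$
\begin{aligned}
\max\quad & \operatorname{Tr}\left(D^{-1/2}AD^{-1/2}Z\right)\\
\text{s.t.}\quad & Zu=u,\quad \operatorname{Tr}(Z)=k,\\
& Z\ge0,\quad Z=Z^T,\quad Z^2=Z.
\end{aligned}\tag{6}
$$

**Theorem 3.1** *Suppose that all $d_i$ are positive. Then the feasible solutions of (6) are exactly the matrices*

$$Z_D(X)=D^{1/2}X(X^TDX)^{-1}X^TD^{1/2}$$

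*with $X$ feasible for (1). The objective of (6) at $Z_D(X)$ equals the normalized k-cut objective at $X$.*

**Proof:** The entries of $Z_D(X)$ are

$$
Z_D(X)_{ij}=\begin{cases}u_iu_j\big/\sum_{l\in C_a}u_l^2 & \text{if } i \text{ and } j \text{ lie in the same cluster } C_a,\\ 0&\text{otherwise.}\end{cases}\tag{7}
$$

So this symmetric idempotent matrix is nonnegative, fixes $u$ and has trace $k$. The objectives agree by the cyclic property of the trace.

Conversely, let $Z$ be feasible for (6), with rows $\mathbf r_i$. From $Zu=Z^Tu=u$ and $\langle\mathbf r_i,\mathbf r_j\rangle=z_{ij}$ we obtain

$$
\frac12\sum_{i,j}u_iu_jz_{ij}\left\|\frac{\mathbf r_i}{u_i}-\frac{\mathbf r_j}{u_j}\right\|^2
=\sum_i\|\mathbf r_i\|^2-\sum_{i,j}z_{ij}\langle\mathbf r_i,\mathbf r_j\rangle=0.\tag{8}
$$

Cluster the indices according to the value of $\mathbf r_i/u_i$, and take $j$ in a cluster $C$. The terms on the left of (8) are nonnegative, so $z_{ij}=0$ for $i\notin C$. For $i\in C$, the ratio $z_{ij}/u_i$ does not depend on $i$, and the equation $\sum_iu_iz_{ij}=u_j$ shows that it equals $u_j/\sum_{l\in C}u_l^2$. Thus $Z$ has the form (7), and there are $\operatorname{Tr}(Z)=k$ clusters. ∎

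## 4 Relations to Other Proofs

The passage from (1) to (2) is routine in every treatment, so we compare the arguments for the converse.

**The largest entry.** The proof in [7] first shows that a positive semidefinite matrix attains its largest entry on the diagonal. It then shows that the row through this entry is constant on its support. Next it passes from that one row to a whole constant block, separated from the rest of the matrix. This step is stated there without details. Finally it forms a smaller 0-1 SDP and iterates. Identity (5) treats all rows at once, so the preliminary lemma, the passage from a row to a block and the iteration all disappear.

**The pattern of positive entries.** One may instead declare $i$ and $j$ related when $z_{ij}>0$, as in [13]. One must then prove that this relation is reflexive and transitive. That gives the blocks, and a further argument is needed to determine the entries inside them. Equality of rows is an equivalence relation from the outset, and it makes the columns constant on each block by definition.

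**Perron–Frobenius theory and the Laplacian.** A classical route splits $Z$ into irreducible blocks. The eigenvalue 1 of each block is simple by the Perron–Frobenius theorem. Each block is idempotent, so it has rank one, and its row and column sums determine it. This is brief because the cited theorem does the main work.

That citation can be replaced by the description of the kernel of a graph Laplacian [10, Propositions 1 and 2], which comes from the identity

$$
v^T(I-Z)v=\frac12\sum_{i,j}z_{ij}(v_i-v_j)^2,\qquad v\in\mathbb R^n,\tag{9}
$$

by propagating equalities along paths. This is the argument closest to ours, since (5) is the sum of (9) over the columns $v$ of $Z$. Our proof keeps only the expansion of the square. It omits the connected components, the paths, the description of the eigenspace and the recovery of $Z$ from that eigenspace.

The same expansion is commonly used to write the MSSC objective in terms of pairwise distances; see, for example, [8, Remark 3]. In probability, it solves the square-integrable case of the exercise that $E[U\mid V]=V$ and $E[V\mid U]=U$ imply $U=V$ almost surely [11].

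## 5 Conclusions

We have proved the theorem of Peng and Xia for arbitrary data and every $1\le k\le n$, as a correspondence between all feasible solutions of the two problems. The nontrivial direction consists of identity (5) and the inspection of one column, and it relies on no cited result. After rescaling the rows, the same two steps establish the model for normalized k-cut with positive degrees.
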